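# A Landscape Barrier for Stable Representations of Barcode-Preserving Decompositions in Two-Parameter Persistence

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to use multiparameter persistent homology in machine learning is to replace a module by a sum of intervals with the same barcodes along diagonal lines, and then to vectorize this *candidate decomposition*. Loiseaux, Carrière and Blumberg gave stability bounds for the second step, aiming at descriptors that are both stable and richer than the rank invariant. In this article, we study the two steps together, for finitely presented two-parameter modules with bounded support over any field. If the diagonal barcodes are preserved exactly, we prove that every such pipeline that is continuous in the interleaving distance is a function of the multiparameter persistence landscape. It is therefore strictly weaker than the rank invariant. If the barcodes are preserved up to an error $\delta$, and both the vectorization and the pipeline are $L$-Lipschitz, then two modules of size at most $p$ are separated by at most $L\cdot\mathrm{poly}(p)$ times the sum of $\delta$ and their landscape distance. Finally, an example based on the parity of permutations shows that the factor in front of $\delta$ must grow at least like $\sqrt p$.

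## 1 Introduction

Persistent homology describes a filtered data set by a barcode, which changes little when the data are perturbed. When the data are filtered by two parameters, such as scale and density, the resulting module is usually not a sum of intervals, and it has no barcode. A practical substitute is to compute barcodes along the lines of slope one and to assemble their bars into two-dimensional intervals. This is the principle of the multiparameter persistence image [5] and of the `MMA` algorithm [2].

Loiseaux, Carrière and Blumberg [1] introduced a template, T-CDR, for turning these candidate decompositions into vectors, together with a subfamily, S-CDR, designed to be stable. The descriptor of a module $M$ is thus computed by a pipeline
$$M\longmapsto D(M)\longmapsto V(D(M)),$$
where $D$ decomposes and $V$ vectorizes. Their stability theorem [1, Theorem 1] bounds the variation of $V$ by distances between *decompositions*. Noise in the data, however, controls the distance between *modules*. One would like to improve the theorem to a statement about $V\circ D$, possibly with a better $V$ or a better rule for assembling bars, while keeping the information that the assembly adds. We show that these two goals are incompatible when the barcodes are preserved exactly, and we quantify the conflict when they are not.

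**Contributions.** All our results concern finitely presented two-parameter modules with bounded support.

- For any $D$ that preserves diagonal barcodes exactly, we characterize the continuous pipelines $V\circ D$, with no assumption on the form of $V$. They are all functions of the persistence landscape. For continuous $V$, we also identify the points of discontinuity (Theorem 1).
- For any $D$ that preserves diagonal barcodes up to $\delta$, we prove a quantitative version when $V$ and $V\circ D$ are stable. The loss is polynomial in the size of the modules (Theorem 2).
- We give two examples. The first is a sum of two rectangles at which an S-CDR pipeline jumps, for every exact $D$ (Corollary 1). The second shows that a polynomial loss in Theorem 2 is necessary (Theorem 3).

**Related work.** The instability of decompositions is well documented. The persistence image of [5] is unstable [1, Appendix B], indecomposable modules are dense [6], and Bjerkevik [7] develops approximate decompositions in response. It is also known that bars cannot be tracked canonically through points of multiplicity [8, 9], and that tracking around such points can produce monodromy [10, 11]. These works concern the decomposition itself, or one representation of it. They leave open that another representation could discard the unstable information and retain more than the diagonal barcodes, which is the possibility we examine. Stable descriptors beyond the rank invariant do exist [14], so our obstruction comes from the decomposition step.

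Our description of a module by bars and change-of-basis matrices follows Turner [12], who treats barcodes without repeated bars. Lemma 6 is inspired by the merging of nearby grades in [13], and Lemma 5 adapts a classical triangular factorization.

**Outline.** Section 2 fixes notation. Section 3 states the two obstructions and the perturbation result behind them. Section 4 presents the examples, and Section 5 concludes. Proofs are in Appendices A–D.

## 2 Background

In this section, we specify the modules and distances that we use. See [15, 16] for the general theory.

**Modules.** Fix a field $\Bbbk$. Let $\mathsf{Mod}$ be the set of isomorphism classes of finitely presented persistence modules over $\mathbb R^2$ with bounded support. Let $\mathsf{Dec}\subset\mathsf{Mod}$ consist of the direct sums of interval modules.

Each $M\in\mathsf{Mod}$ has a *grid*: a finite set of horizontal and vertical lines such that $M(u)\to M(v)$ is an isomorphism whenever $u\le v$ lie in the same cell. Cells contain their left and bottom sides. The *size* of $M$ is the least $p$ such that $M$ has a grid with at most $p$ lines and $\dim M(u)\le p$ for all $u$.

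We mostly use the coordinates $s=(x-y)/2$ and $t=(x+y)/2$, in which
$$(s,t)\le(s',t')\iff t'-t\ge|s'-s|.$$
For $u=(s,t)$, we write $u+\varepsilon=(s,t+\varepsilon)$. The *critical values* of a grid are the $s$-coordinates of its vertices.

**Barcodes and landscapes.** The *diagonal barcode* $B_s(M)$ is the barcode of $M$ on the line with first coordinate $s$. We identify a bar $[b,d)$ with the point $(b,d)$, and $\|\cdot\|$ is the sup norm. The *persistence landscape* [3] is
$$\lambda_M(k,u)=\sup\{h\ge0:\operatorname{rank}(M(u-h)\to M(u+h))\ge k\},\qquad k\ge 1,$$
with $\sup\emptyset=0$. The landscape and the diagonal barcodes determine each other [3, 4]. They only involve ranks between points of a common diagonal line, whereas the rank invariant involves all pairs $u\le v$.

**Distances.** Let $d_{\rm I}$ and $d_{\rm B}$ be the interleaving and bottleneck distances, and set
$$d_\Delta(M,M')=\sup_s d_{\rm B}(B_s(M),B_s(M')).$$
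The stability theorems for landscapes [4] and barcodes [15] give $\|\lambda_M-\lambda_{M'}\|\le d_\Delta(M,M')\le d_{\rm I}(M,M')$. If $d_\Delta<\varepsilon$, then on each diagonal line there is a partial matching in which matched bars are at distance $<\varepsilon$ and unmatched bars have length $<2\varepsilon$.

## 3 A barrier for representations of candidate decompositions

### 3.1 Pipeline definition

**Definition 1.** A *procedure of precision* $\delta\ge0$ is a map $D:\mathsf{Mod}\to\mathsf{Dec}$ with $d_\Delta(M,D(M))\le\delta$ for all $M$. It is *exact* if $\delta=0$, and *faithful* if $D(N)=N$ for all $N\in\mathsf{Dec}$. A *representation* is any map $V$ from $\mathsf{Dec}$ to a metric space $(Y,d_Y)$. The set of *candidates* of $M$ is
$$\mathcal C(M)=\{N\in\mathsf{Dec}:d_\Delta(M,N)=0\}.$$

The set $\mathcal C(M)$ is finite and nonempty (Lemma 1), so exact faithful procedures exist. The guarantee stated for `MMA` in [2, Proposition 4.12] is a precision bound of this kind, and faithfulness is required of candidate decompositions in [1, Section 2]. Every T-CDR is a representation, as is any function of one.

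### 3.2 Metric properties

Unless another distance is named, limits, continuity and Lipschitz constants refer to $d_{\rm I}$.

**Theorem 1.** *Let $D$ be an exact procedure on $\mathsf{Mod}$.*

1. *If $M_n\to M$, then $d_{\rm I}(D(M_n),\mathcal C(M))\to0$. Conversely, every $N\in\mathcal C(M)$ is the limit of $D(M_n)$ for some sequence $M_n\to M$.*
2. *If $V$ is continuous, then $V\circ D$ is continuous at $M$ if and only if $V$ is constant on $\mathcal C(M)$.*
3. *A map $F:\mathsf{Mod}\to Y$ is continuous and of the form $V\circ D$, for some representation $V$, if and only if it is continuous for $d_\Delta$. In that case, $F(M)$ depends only on $\lambda_M$.*

The landscape itself satisfies the conditions of part 3, so it is a most informative continuous pipeline. The next result allows both the barcodes and the landscapes to agree only approximately.

**Theorem 2.** *There are constants $C_p=O(p^{23})$ with the following property. Let $D$ be a procedure of precision $\delta$, let $V$ be a representation, and let $F=V\circ D$. Assume that, for a nondecreasing function $\omega$,*
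$$d_Y(V(N),V(N'))\le\omega(d_{\rm I}(N,N')),\qquad d_Y(F(M),F(M'))\le\omega(d_{\rm I}(M,M'))$$
*on $\mathsf{Dec}$ and $\mathsf{Mod}$ respectively. If $M,M'\in\mathsf{Mod}$ have size at most $p$ and $\varepsilon>\max(\delta,\|\lambda_M-\lambda_{M'}\|)$, then*
$$d_Y(F(M),F(M'))\le3\,\omega(C_p\varepsilon).$$
*In particular, if $V$ and $F$ are $L$-Lipschitz, then*
$$d_Y(F(M),F(M'))\le3C_pL\,\bigl(\|\lambda_M-\lambda_{M'}\|+\delta\bigr).\tag{1}$$

For faithful $D$, the assumption on $V$ follows from the one on $F$. We do not require $\omega(0)=0$, so stability bounds with an additive error are covered.

Both theorems rest on a perturbation result. Call a module *$\eta$-separated* if any two bars of any of its diagonal barcodes, counted with multiplicity, are at distance at least $\eta$.

**Proposition 1.** *Let $M,M'\in\mathsf{Mod}$ have the same diagonal barcodes and a common grid with $q$ critical values. Let $N\in\mathcal C(M)$ have $m$ summands. For every $\eta>0$, there are $\eta$-separated modules $M_\eta,M'_\eta\in\mathsf{Mod}$ and $N_\eta\in\mathsf{Dec}$, all with the same diagonal barcodes, such that*
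$$d_{\rm I}(M,M_\eta),\ d_{\rm I}(M',M'_\eta),\ d_{\rm I}(N,N_\eta)\le600\,q^2m^3\eta.$$

A separated module has only one candidate. Hence an arbitrarily small perturbation of $M$ forces every exact procedure to return approximately $N$, however it breaks ties. This holds even when $M$ is a sum of intervals different from $N$.

The idea is that $M$ differs from $N$ by a change of basis on each critical line. We factor this change into three triangular matrices. We then move the bars around each other, without collision, through three positions that allow the three factors to be applied.

## 4 Examples

In this section, subsets of the plane are written in the coordinates $(x,y)$, and an interval is identified with its module.

### 4.1 A cross

Let $H=[0,3)\times[1,2)$ and $T=[1,2)\times[0,3)$, and set
$$N_+=H\oplus T,\qquad N_-=\bigl((H\cup T)\cap[0,2)^2\bigr)\oplus\bigl((H\cup T)\cap[1,3)^2\bigr).$$
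The two summands of $N_-$ agree with $H,T$ on $\{x\le y\}$ and with $T,H$ on $\{x\ge y\}$. So $N_+$ and $N_-$ have the same diagonal barcodes. Their ranks from $(0,1)$ to $(2,1)$ are $1$ and $0$. By Theorem 1, continuous exact pipelines are therefore strictly weaker than the rank invariant.

Now let $V(N)$ be one ninth of the largest area of a rectangle contained in $[0,3]^2$ and in a single summand of $N$. This is one coordinate of the supremum S-CDR with interval representation (c), in the form computed by [1, Algorithm 3]. It is $\frac43$-Lipschitz on $\mathsf{Dec}$. Indeed, a rectangle $[u,v]$ lies in a summand exactly when $N(u)\to N(v)$ is nonzero. An $\varepsilon$-interleaving transfers this property to $[u+\varepsilon,v-\varepsilon]$, whose area is smaller by at most $12\varepsilon$.

**Corollary 1.** *For this $V$ and every exact $D$, the map $V\circ D$ is discontinuous at $N_+$. There is an absolute constant $C$ such that, for every $D$ of precision $\delta>0$, two modules within $C\delta$ of $N_+$ have values of $V\circ D$ that differ by at least $\frac19-C\delta$.*

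*Proof.* We have $V(N_+)=\frac39$ and $V(N_-)=\frac29$, so the first claim follows from Theorem 1(2). For the second, apply Proposition 1 with $M=M'=N_+$ and $\eta=4\delta$, once with $N=N_+$ and once with $N=N_-$. By Lemma 3, the two outputs $D(M_\eta)$ are within $O(\delta)$ of $N_+$ and $N_-$ respectively. ∎

In particular, an inequality $d_{\rm I}(D(M),D(M'))\le L(d_{\rm I}(M,M')+\delta)$ on $\mathsf{Mod}$ requires $L=\Omega(1/\delta)$ as $\delta\to0$. With $L=1$, this inequality is the module-level form of the stability property announced in the introduction of the June 2023 version of [2].

### 4.2 Remembering a parity

One might expect that precision $\delta$ lets a $1$-Lipschitz pipeline separate modules with equal landscapes by only $O(\delta)$, with an absolute constant. This is false.

**Theorem 3.** *For every integer $n\ge1$, there are $N,N'\in\mathsf{Dec}$ of size at most $2n^2+10$, with equal landscapes, such that the following holds. For every sufficiently small $\delta>0$, there are a faithful procedure $D$ of precision $\delta$ and a map $V:\mathsf{Dec}\to\mathbb R$ such that $V$ and $V\circ D$ are $1$-Lipschitz and*
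$$|V(D(N))-V(D(N'))|=n\delta/2.$$

The coefficient of $L\delta$ in (1) is therefore at least of order $\sqrt p$. In the example, about $n^2$ intervals pass through a common band, and a permutation joins their left ends to their right ends. After any perturbation smaller than $n\delta/2$, two of the bars are still within $\delta$ of each other. The procedure can exchange them, and thereby control the parity of the permutation.

## 5 Conclusion

For finitely presented two-parameter modules with bounded support, the assembly of exact diagonal barcodes into intervals adds no information that a continuous pipeline can use. With precision $\delta$, a Lipschitz representation and pipeline can gain an amount proportional to $\delta$, with a worst-case factor polynomial in the size.

**Limitations.** (1) Our proofs use two parameters and finite death times. (2) They do not apply to decompositions that give up control of the diagonal barcodes. (3) The obstruction is a worst-case one. Separated modules are dense by Proposition 1, and Theorem 1(2) gives continuity at all of them when $D$ is exact and $V$ is continuous.

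**Future work.** (1) We have not optimized the exponent in Theorem 2, and the best growth rate of $C_p$ is open. (2) It would be useful to know how often modules of sampled data lie close to the discontinuities identified in Theorem 1.

## Appendix A. Ribbons, candidates and frames

**Ribbons.** Let $z=(b,d)$ be a pair of $1$-Lipschitz functions on $\mathbb R$. The *ribbon* $[z]$ is the module equal to $\Bbbk$ on $\{b(s)\le t<d(s)\}$ and to zero elsewhere, with identity maps inside its support. Its *length* at $s$ is $d(s)-b(s)$, which may be negative. The support is a difference of two upsets, and points above different components of $\{b<d\}$ are incomparable. Hence $[z]$ is a sum of interval modules, one for each component.

A *zigzag* is a continuous function with finitely many affine pieces, each of slope $\pm1$. Every interval $I\in\mathsf{Mod}$ is a ribbon given by zigzags: take the lower boundaries of the upset $I^\uparrow$ generated by $I$ and of the upset $I^\uparrow\setminus I$.

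**Strips.** The critical values $s_1<\dots<s_q$ of a grid of $M$ cut the plane into closed strips $S_0,\dots,S_q$. Grid lines do not cross in the interior of a strip, so the cells meeting a strip form a chain. Thus $M|_{S_j}$ is pulled back from a finite sequence of linear maps. It is therefore a sum of ribbons, each bounded by two grid lines, which we call *pieces*. The pieces have positive length in the interior of the strip, and they are determined by the diagonal barcodes. The outer strips have no pieces.

On the line $s=s_j$, the pieces on either side give the barcode $B_{s_j}(M)$. A *wiring* is a choice, for each $j$, of a bar-preserving bijection between the left and right pieces that have a nonempty bar at $s_j$.

**Lemma 1.** *The candidates of $M$ are exactly the modules obtained by concatenating pieces along a wiring. In particular, $\mathcal C(M)$ is finite and nonempty, and it has one element if $M$ is separated. The summands of a candidate can be written as ribbons $[z_i]$ whose coordinates follow a grid line on each strip, with $b_i=d_i$ wherever the bar is empty.*

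*Proof.* A maximal concatenation has positive length on an open interval and length zero at its two ends. Extend $b$ and $d$ beyond each end along a common grid line. The sum of the resulting ribbons is a candidate.

Conversely, let $[z]$ be a summand of a candidate. In the interior of a strip, distinct pieces give distinct nonempty bars. The set of $s$ where $z(s)$ equals a given piece is therefore open and closed. So $[z]$ is either empty there or equal to a piece. A nonempty bar on a critical line continues on both sides by continuity, and this defines a wiring. ∎

**Frames.** Let $z=(z_1,\dots,z_m)$, where each $z_i=(b_i,d_i)$ is a pair of $1$-Lipschitz functions. An invertible $m\times m$ matrix $g$ is *admissible at $s$* if $g_{ki}\ne0$ implies $z_k(s)\le z_i(s)$ coordinatewise. A *frame* for $z$ is a basis $e(s)$ of $\Bbbk^m$ that is constant except at finitely many values of $s$, at each of which it changes from $e$ to $eg$ with $g$ admissible. Set
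$$U(s,t)=\operatorname{span}\{e_i(s):b_i(s)\le t\},\qquad W(s,t)=\operatorname{span}\{e_i(s):d_i(s)\le t\}.$$
At a change of basis, both bases give the same subspaces: admissibility gives one inclusion, and the dimensions agree. The families $U$ and $W$ are increasing on each closed strip where the basis is constant. They are increasing globally, as one sees by subdividing the segment between two comparable points.

Hence $\langle z,e\rangle:=(U+W)/W$ is a module. Its bars at $s$ are the nonempty $[b_i(s),d_i(s))$. A constant frame gives $\bigoplus_i[z_i]$. If $e$ is a frame for both $z$ and $z'$, the identity of $\Bbbk^m$ induces an interleaving, and
$$d_{\rm I}(\langle z,e\rangle,\langle z',e\rangle)\le\max_i\sup_s\|z_i(s)-z_i'(s)\|.\tag{2}$$

Suppose that all coordinates are zigzags and that $d_i\le b_i$ outside a bounded set. Then $\langle z,e\rangle\in\mathsf{Mod}$. Indeed, take a grid containing the graphs of all the zigzags. On each cell, $U$ and $W$ are increasing and have constant dimension, so they are constant.

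**Lemma 2.** *If $N=\bigoplus_i[z_i]\in\mathcal C(M)$ is written as in Lemma 1, then $M\cong\langle z,e\rangle$ for a frame $e$ that changes only at critical values.*

*Proof.* Since $M$ and $N$ have the same pieces, there are isomorphisms $\psi_j:N|_{S_j}\to M|_{S_j}$. On the line $s=s_j$, consider the automorphism $\psi_{j-1}^{-1}\psi_j$. A morphism from bar $i$ to bar $k$ is a scalar, and it can be nonzero only if $z_k(s_j)\le z_i(s_j)$. Let $g_j$ be the matrix of these scalars, completed by the identity on empty bars.

This matrix is block triangular, with blocks indexed by classes of equal bars. The block of a nonempty bar is invertible, because it is a diagonal block of the automorphism at any point of that bar. So $g_j$ is admissible.

Let $e^0$ be the standard basis, and use $e^j=e^{j-1}g_j$ on $S_j$. Sending the generator of $[z_i]$ to $e_i^j$ gives an isomorphism $\theta_j:N|_{S_j}\to\langle z,e\rangle|_{S_j}$, and $\theta_{j-1}^{-1}\theta_j=\psi_{j-1}^{-1}\psi_j$ on $s=s_j$. The maps $\psi_j\theta_j^{-1}$ therefore agree on the critical lines. They commute with all transition maps, again by subdividing segments. ∎

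**Linked sums.** Two finite sums of ribbons $P=\bigoplus_i[z_i]$ and $Q=\bigoplus_J[z'_J]$ are *$\kappa$-linked* if there is a finite family of triples $(i,J,A)$, with $A$ a bounded open interval, such that:

- $\|z_i-z'_J\|\le\kappa$ on $A$;
- distinct triples sharing $i$ or $J$ have disjoint intervals;
- every ribbon of $P$ or $Q$ has length at most $2\kappa$ outside the intervals of its triples.

In that case,
$$d_{\rm I}(P,Q)\le3\kappa.\tag{3}$$
To see this, replace every $(b,d)$ by $(b+\kappa,d-\kappa)$, which moves each module by at most $\kappa$. Each new ribbon is the direct sum of its parts above the intervals of its triples. The part above $A$ is the ribbon obtained by making both functions constant on each side of $A$. By (2), the two parts belonging to a triple are within $\kappa$ of each other.

**Lemma 3.** *Let $P,Q\in\mathsf{Dec}$. If $P$ is $2\varepsilon$-separated and $d_\Delta(P,Q)<\varepsilon$, then $d_{\rm I}(P,Q)\le9\varepsilon$.*

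*Proof.* Suppose that ribbon $i$ of $P$ has length $>4\varepsilon$ at $s$. It is matched, so some ribbon $J$ of $Q$ satisfies $\|z_i(s)-z'_J(s)\|<\varepsilon$. Any such $J$ has length $>2\varepsilon$, so it is matched, and by separation it is matched to $i$. Hence $J$ is unique. By continuity, it is constant on each component $A$ of $\{d_i-b_i>4\varepsilon\}$.

Take these triples $(i,J,A)$. Those sharing $J$ have disjoint intervals, by separation. Wherever $J$ has length $>6\varepsilon$, it is matched to a bar of length $>4\varepsilon$, so $s$ lies in one of its intervals. Thus $P$ and $Q$ are $3\varepsilon$-linked. ∎

**Lemma 4.** *For each $M\in\mathsf{Mod}$ there is $\varepsilon_0>0$ such that, if $0<\varepsilon<\varepsilon_0$ and $Q\in\mathsf{Dec}$ satisfies $d_\Delta(M,Q)<\varepsilon$, then some $N\in\mathcal C(M)$ is $7\varepsilon$-linked with $Q$. Each summand of $N$ occurs in exactly one triple, whose interval is the set where its length is positive.*

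*Proof.* The *core* of a strip consists of its values of $s$ at distance at least $3\varepsilon$ from all critical values. Take $\varepsilon_0$ so small that cores are nonempty and parallel grid lines differ in height by at least $6\varepsilon$. Require also that, on each critical line, bars have length $>28\varepsilon$ and distinct bars are more than $14\varepsilon$ apart.

Nonparallel grid lines cross at a critical value, with relative slope $2$. So, on a core, pieces have length at least $6\varepsilon$, and distinct pieces are at least $6\varepsilon$ apart. As in Lemma 3, a piece of multiplicity $\mu$ is at distance $<\varepsilon$ from exactly $\mu$ ribbons of $Q$, and this set of ribbons is constant on the core. Assign them bijectively to the $\mu$ copies, and call them *shadows*.

On the closed strip, a shadow is at distance $<7\varepsilon$ from its piece. A ribbon that is not a shadow has length $<2\varepsilon$ on the core, and hence length $<8\varepsilon$ on the closed strip.

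Suppose that a piece has a nonempty bar on a critical line. Its shadow has length $>14\varepsilon$ there, so it also shadows a piece on the other side. The two pieces are at distance $<14\varepsilon$ on that line. The second bar is therefore nonempty and equal to the first. This rule is symmetric, so it defines a wiring and a candidate $N$.

Each summand of $N$ has a single shadow throughout its range, which gives the triples. A ribbon shadows at most one piece per strip, so its intervals are disjoint. Outside them, it either is not a shadow or is within $7\varepsilon$ of a piece of length zero. In both cases its length is at most $14\varepsilon$. ∎

## Appendix B. Proof of Theorem 1

We first factor admissible matrices, and then construct the perturbation.

**Lemma 5.** *Every matrix admissible at $s$ is a product $aca'$ of matrices admissible at $s$, with $a,a'$ upper triangular and $c$ lower triangular.*

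*Proof.* The matrices supported on the preorder $z_k(s)\le z_i(s)$ form an algebra $\mathcal A$, which is closed under inverses. By block triangularity, a principal minor of an element of $\mathcal A$ is the product of the corresponding minors of its blocks, which are indexed by the equivalence classes. In particular, the blocks of our matrix are invertible.

In each block, we make the leading minors nonzero one after another. Suppose that the one of order $r-1$ is nonzero and the one of order $r$ vanishes. The first $r$ columns have rank $r$, so adding a suitable later row of the block to row $r$ makes this minor nonzero. These row operations are upper triangular and belong to $\mathcal A$.

All leading minors of the whole matrix are now nonzero, so Gaussian elimination without pivoting makes it upper triangular. Each step adds a multiple of a row $i$ to a row $k>i$ whose entry $(k,i)$ is nonzero. It is therefore lower triangular and belongs to $\mathcal A$. ∎

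*Proof of Proposition 1.* We may assume $m\ge1$. Write $N=\bigoplus_i[z_i]$ and $M\cong\langle z,e\rangle$ as in Lemma 2, with changes of basis $g_1,\dots,g_q$.

**Step 1: choosing offsets.** For $i\ne k$, let $\Gamma_{ik}$ be the union of the lines of slopes $0,\infty,1,-1$ through the points $\pm(z_i-z_k)(s_j)$, for $1\le j\le q$. It has at most $8q$ lines. It contains $\pm(z_i-z_k)(s)$ for every $s$, because on each strip this difference has constant velocity in $\{0,\pm2\}^2$. We choose $\tau>0$ such that
$$\operatorname{dist}\bigl((i-k)\tau\,(2,1),\ \Gamma_{ik}\bigr)\ge2\eta\qquad\text{for all }i\ne k.\tag{4}$$
Each line has an equation $\alpha\cdot v=\beta$ with $\alpha\in\{(1,0),(0,1),(1,1),(1,-1)\}$. The distance from a point $v$ to it is at least $|\alpha\cdot v-\beta|/2$. Since $|\alpha\cdot(2,1)|\ge1$, the line excludes an interval of values of $\tau$ of length at most $8\eta$. There are fewer than $4qm^2$ lines over all unordered pairs, so (4) holds for some $\tau\le32qm^2\eta$.

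**Step 2: moving the bars.** Put $h=4m\tau$. Replace each critical value $s_j$ by an interval $P_j$ of length $4h$. Formally, let $\pi:\mathbb R\to\mathbb R$ be continuous, equal to the identity up to $s_1$, equal to $s_j$ on $P_j$, and of slope $1$ elsewhere. Then $|\pi(s)-s|\le4qh$.

Let $o:\mathbb R\to\mathbb R^2$ equal $(2,1)$ outside the $P_j$. On the four quarters of each $P_j$, let it move linearly along
$$(2,1)\to(-2,1)\to(-2,-1)\to(-2,1)\to(2,1).$$
The coordinates of $\bar z_i=z_i\circ\pi+i\tau o$ are $1$-Lipschitz, by the choice of $h$.

We claim that $\|\bar z_i-\bar z_k\|\ge2\eta$ everywhere for $i\ne k$. Outside the $P_j$, this follows directly from (4). On $P_j$, either $o_2=1$ or $o_1=-2$. In the first case, the second coordinate of the difference has absolute value at least $2\eta$, by (4) applied to the horizontal line through $-(z_i-z_k)(s_j)$. In the second case, the same holds for the first coordinate, using the vertical line through $(z_i-z_k)(s_j)$.

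On each quarter, replace each coordinate of $\bar z_i$ by a zigzag within $\eta/2$ of it, with the same end values. The resulting pairs $\tilde z_i$ consist of zigzags and satisfy
$$\|\tilde z_i-\tilde z_k\|\ge\eta\quad(i\neq k),\qquad\|\tilde z_i-z_i\circ\pi\|\le2m\tau+\eta/2.$$
Outside a bounded set, the length of $\tilde z_i$ is $-i\tau<0$.

**Step 3: changing the basis.** By Lemma 5, write $g_j=a_jc_ja'_j$. Define $\tilde e$ by starting from $e^0$ and applying $a_j$ at the left end of $P_j$, $c_j$ at its midpoint, and $a'_j$ at its right end. This is a frame for $z\circ\pi$, and it equals $e^j$ just after $P_j$.

It is also a frame for $\tilde z$. At the two ends of $P_j$, we have $\tilde z_i=z_i(s_j)+i\tau(2,1)$. A nonzero entry $(k,i)$ of $a_j$ or $a'_j$ has $k\le i$ and $z_k(s_j)\le z_i(s_j)$, so $\tilde z_k\le\tilde z_i$. At the midpoint, $\tilde z_i=z_i(s_j)-i\tau(2,1)$. A nonzero entry of $c_j$ has $k\ge i$, and the same conclusion holds.

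**Conclusion.** Set $M_\eta=\langle\tilde z,\tilde e\rangle$, which lies in $\mathsf{Mod}$ and is $\eta$-separated. The module $\langle z\circ\pi,\tilde e\rangle$ is the pullback of $M$ along the order-preserving map $(s,t)\mapsto(\pi(s),t)$. This map lies between the shifts by $\pm4qh$, so the pullback is $4qh$-interleaved with $M$. With (2), we obtain
$$d_{\rm I}(M,M_\eta)\le(16q+2)m\tau+\eta/2\le600\,q^2m^3\eta.$$
The functions $\tilde z$ do not depend on the frame. The same construction with a frame of $M'$ gives $M'_\eta$, and with a constant frame it gives $N_\eta=\bigoplus_i[\tilde z_i]$. All three modules have the bars prescribed by $\tilde z$. ∎

*Proof of Theorem 1.*

**Part 1.** We have $d_\Delta(M,D(M_n))\le d_{\rm I}(M,M_n)$, so the first claim follows from Lemma 4 and (3). For the second, Proposition 1 and Lemma 1 give $D(M_\eta)=N_\eta$. Let $\eta\to0$.

**Part 2.** This follows from Part 1, since $\mathcal C(M)$ is finite and contains $D(M)$.

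**Part 3.** Let $F=V\circ D$ be continuous, and let $M,M'$ have the same diagonal barcodes. Proposition 1 gives $F(M_\eta)=V(N_\eta)=F(M'_\eta)$. Letting $\eta\to0$ gives $F(M)=F(M')$. In particular, $F\circ D=F$, and $F$ equals $F(M)$ on $\mathcal C(M)$.

If now $d_\Delta(M_n,M)\to0$, then $D(M_n)$ approaches the finite set $\mathcal C(M)$ by Lemma 4. Hence $F(M_n)=F(D(M_n))\to F(M)$.

Conversely, a $d_\Delta$-continuous map $F$ is continuous because $d_\Delta\le d_{\rm I}$. It equals $F\circ D$ because $d_\Delta(M,D(M))=0$. ∎

## Appendix C. Proof of Theorem 2

We first turn close landscapes into equal barcodes.

**Lemma 6.** *Let $M,M'\in\mathsf{Mod}$ have a common grid with $G$ lines, and suppose that $\|\lambda_M-\lambda_{M'}\|<\varepsilon$. There are $M_1,M_1'\in\mathsf{Mod}$ with the same diagonal barcodes, within $2G\varepsilon$ of $M,M'$ respectively. They have a common grid with at most $G(2G+1)$ lines, and their maximal dimensions do not exceed those of $M,M'$.*

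*Proof.* For $u\le v$ on one diagonal line, evaluating the landscapes at their midpoint gives
$$\operatorname{rank}(M(u-\varepsilon)\to M(v+\varepsilon))\le\operatorname{rank}(M'(u)\to M'(v)),\tag{5}$$
and the same holds with $M$ and $M'$ exchanged.

Let $w_1(s)\le\dots\le w_G(s)$ be the heights of the grid lines above $s$. Define
$$v_k=\max_{l\le k}\bigl(w_l-(2l-1)\varepsilon\bigr),\qquad\nu(s,t)=\#\{k:v_k(s)\le t\},\qquad\gamma(u)=u+2\varepsilon\nu(u).$$
The $v_k$ are $1$-Lipschitz, so $\nu$ and $\gamma$ are order-preserving. Put $M_1=M\circ\gamma$ and $M'_1=M'\circ\gamma$. The distance bounds follow from $u\le\gamma(u)\le u+2G\varepsilon$.

Suppose that $\nu(s,t)=k$. If $k\ge1$, then $t\ge v_k(s)$ gives $t+2k\varepsilon\ge w_k(s)+\varepsilon$. If $k<G$, then $v_{k+1}(s)>t$ is attained by the last term of its maximum, which gives $t+2k\varepsilon<w_{k+1}(s)-\varepsilon$. Thus $\gamma(u)-\varepsilon$ and $\gamma(u)+\varepsilon$ always lie in the same cell. By (5), $M_1$ and $M'_1$ have the same ranks along each diagonal line, and hence the same diagonal barcodes.

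Finally, shift the grid lines by $-l\varepsilon$ for $0\le l\le2G$. On each cell of the resulting grid, $\nu$ is constant and $\gamma$ takes values in one cell of the original grid. So this is a grid for $M_1$ and $M'_1$. ∎

*Proof of Theorem 2.* Apply Lemma 6 with $G\le2p$. The new grid has $O(p^2)$ lines, so it has $q=O(p^4)$ critical values and $O(p^4)$ cells. A candidate $N$ of $M_1$ has $m=O(p^5)$ summands, since each summand contains a cell and each cell lies in at most $p$ summands.

Apply Proposition 1 to $M_1,M'_1,N$ with $\eta=2\varepsilon$. The resulting modules $M_\eta,M'_\eta$ are within $(4p+1200q^2m^3)\varepsilon$ of $M,M'$. This is at most $C_p\varepsilon$ for some $C_p=O(p^{23})$, which we take to be at least $18$.

Both $D(M_\eta)$ and $D(M'_\eta)$ are at $d_\Delta$-distance at most $\delta<\varepsilon$ from $N_\eta$. By Lemma 3, they are at interleaving distance at most $18\varepsilon$ from each other. Therefore
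$$d_Y(F(M),F(M'))\le\omega(C_p\varepsilon)+\omega(18\varepsilon)+\omega(C_p\varepsilon)\le3\,\omega(C_p\varepsilon).$$
For $\omega(r)=Lr$, let $\varepsilon$ decrease to $\max(\delta,\|\lambda_M-\lambda_{M'}\|)$ to obtain (1). ∎

## Appendix D. Proof of Theorem 3

**The modules.** Let $m=n^2+2$. In the coordinates $(x,y)$, set
$$I_{i,j}=\bigl([-i,2)\times[0,2)\bigr)\cup\bigl([0,j+2)\times[-1,1)\bigr),\qquad N_\sigma=\bigoplus_{i=1}^mI_{i,\sigma(i)},$$
where $\sigma$ is a permutation of $\{1,\dots,m\}$. These modules have size at most $2m+6=2n^2+10$.

The bar of $I_{i,j}$ depends only on $i$ when $s\le1$, and only on $j$ when $s\ge0$. For $s\in[0,1]$, it is a common bar of length $2$, equal to $[0,2)$ at both $s=0$ and $s=1$. Thus all the $N_\sigma$ have the same diagonal barcodes.

Only bars of length $2$ are repeated, and each line has at most one distinct bar of that length. A wiring must therefore follow each left end until it joins this common band, and each right end after it leaves. Hence $\mathcal C(N_{\rm id})=\{N_\sigma\}_\sigma$.

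Put $R=n\delta/2$, with $\delta$ so small that $R<\min(\varepsilon_0,1/200)$, where $\varepsilon_0$ comes from Lemma 4 for $N_{\rm id}$. Let $r(M)=d_\Delta(M,N_{\rm id})$ and $\mathcal B=\{M\in\mathsf{Mod}:r(M)<R\}$.

**A stable parity.** For $a\in\mathbb Z$, let $u_a$ be the point $(x,y)=(a+\frac12,\frac12)$. For $M\in\mathcal B$, $a\le a'$ and $c\in[\frac18,\frac14]$, set
$$\rho_M(a,a')=\operatorname{rank}\bigl(M(u_a-c)\to M(u_{a'}+c)\bigr).$$
This does not depend on $c$. Indeed, on the diagonal line through $u_a$, each bar of $M$ either has length $<2R$ or has both endpoints at distance $>\frac14$ from $u_a$. So the image of $M(u_a-c)\to M(u_a)$ is independent of $c$. Likewise, so is the kernel of $M(u_{a'})\to M(u_{a'}+c)$.

Comparing $c=\frac14$ with $c=\frac18$ through an interleaving now gives
$$M,M'\in\mathcal B\ \text{ and }\ d_{\rm I}(M,M')<\tfrac18\quad\Longrightarrow\quad\rho_M=\rho_{M'}.\tag{6}$$
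Moreover, $\rho_{N_\sigma}(a,a')=\#\{i:-i\le a,\ a'<\sigma(i)+2\}$, which determines $\sigma$.

Let $\chi(M)=1$ if $\rho_M=\rho_{N_\sigma}$ for an even $\sigma$, and $\chi(M)=0$ otherwise. Define $F(M)=\chi(M)(R-r(M))$ on $\mathcal B$, and $F=0$ elsewhere. The function $r$ is $1$-Lipschitz. By (6), elements of $\mathcal B$ with different values of $\chi$ are at distance at least $\frac18>R$. Hence $F$ is $1$-Lipschitz. Also, $F(N_{\rm id})=R$ and $F(N_{(12)})=0$.

It remains to find a faithful $D$ of precision $\delta$ with $F\circ D=F$, since we can then take $V=F|_{\mathsf{Dec}}$.

**Exchanging two ribbons.** Let $Q\in\mathcal B\cap\mathsf{Dec}$. We construct $Q'\in\mathsf{Dec}$ with
$$d_\Delta(Q,Q')\le\delta,\qquad r(Q')=r(Q),\qquad\chi(Q')=1-\chi(Q).\tag{7}$$

By Lemma 4, $Q$ is $7R$-linked with some $N_\sigma$. By (3) and (6), $\rho_Q=\rho_{N_\sigma}$. Let $J_1,\dots,J_m$ be the ribbons of $Q$ in the triples. They are distinct, because all the intervals contain $[0,1]$. For $s\in[0,1]$, the distance $d_{\rm B}(B_s(Q),B_s(N_{\rm id}))$ is the maximum of the distances from the $J_i$ to the common bar and of the half-lengths of the other bars.

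By continuity and bounded support, the supremum defining $r(Q)$ is attained at some $s^*$. If $s^*\in[0,1]$ and one of the $J_i$ attains the maximum there, set one such ribbon aside. At $s=0$, the bars of the remaining $J_i$ form at least $n^2+1$ points in a square of side $2R=n\delta$. Two of them, belonging to $J_i$ and $J_k$, are therefore within $\delta$.

Let $f,f'$ be the birth functions of $J_i,J_k$. Define $\hat f=f$ for $s\le0$, and
$$\hat f(s)=\operatorname{median}\bigl(f(0)-s,\ f'(s),\ f(0)+s\bigr)\qquad\text{for }s\ge0.$$
This is a zigzag. For $s\ge0$, it lies between $f$ and $f'$ and is within $\delta$ of $f'$. It equals $f'$ for $s\ge1$, because $|f'(1)-f(0)|<2R<1$. Define $\hat f'$ by exchanging $f$ and $f'$, and treat the death functions in the same way. Let $Q'$ be $Q$ with $J_i,J_k$ replaced by the two new ribbons.

The barcodes change only for $s\in(0,1)$, and by at most $\delta$. There, the new bars are no farther from the common bar than the farther of the two old bars. The value at $s^*$ is preserved by our choice of the pair. Hence $r(Q')=r(Q)$. Finally, exchanging the right parts of the two triples shows that $Q'$ is $7R$-linked with $N_{\sigma\circ(i\,k)}$. By (3) and (6), the parity has changed, which proves (7).

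**Conclusion.** Given $M$, choose $Q\in\mathcal C(M)$, with $Q=M$ if $M\in\mathsf{Dec}$. Then $r(Q)=r(M)$. Set $D(M)=Q'$ if $M\in\mathcal B$ and $\chi(Q)\ne\chi(M)$, and $D(M)=Q$ otherwise. This procedure is faithful, has precision $\delta$, and satisfies $F\circ D=F$. ∎
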